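\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\Lip}{\operatorname{Lip}}

\title{Large Global Games with Unreliable Information Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the global game of Mahdavifar, Beirami, Touri and Shamma, $n$ agents with linear payoffs and a flat prior observe a fundamental $\theta$ in Gaussian noise and send their observations to one another over Gaussian channels. We ask what happens if each message instead arrives intact with probability $p\in(0,1)$, and answer the question as $n\to\infty$. Suppose the noise variances are fixed. If receivers always know which messages were corrupted, as under packet loss, there is a phase transition at $p=1/2$. For $p\le1/2$ every equilibrium switches action at $\theta/n=1/2$, while for $p>1/2$ the equilibrium thresholds fill exactly the interval $[1-p,p]$. If a corruption goes unnoticed with any fixed positive probability, the transition disappears: the threshold is $1/2$ for every $p<1$. We also show that the transition survives when both noise standard deviations grow like $n^\gamma$ with $\gamma<1/2$, but not when $1/2<\gamma\le1$.
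\end{abstract}

\section{Introduction}

Bank runs, currency attacks and uprisings are coordination problems, and under complete information they have many equilibria. Global games \cite{CvD,MS} obtain a definite prediction by giving each agent a private noisy observation of the fundamental. A sufficiently precise public signal brings multiplicity back \cite{MS,Hellwig}. Agents who talk to each other hold information that is neither private nor public, so it matters which kinds of communication preserve the prediction.

Two kinds have been studied for this game. Dahleh, Tahbaz-Salehi, Tsitsiklis and Zoumpoulis \cite{DTTZ} consider perfect sharing. They obtain multiplicity when some group has nested information sets and no signal in common with outsiders, and they compute the range of thresholds when each agent holds a single signal. Mahdavifar, Beirami, Touri and Shamma \cite{MBTS} let every agent hear every other agent through a Gaussian channel. They show that thresholds on the posterior mean do not form an equilibrium, and they construct an equilibrium, unique in a class of threshold policies, when the noise is large.

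Many channels lie between these two: a message usually arrives intact and is sometimes garbled or lost. \emph{How reliable can the links be before the prediction fails, and does it matter whether errors are detected?} Neither analysis applies here. Any two agents hold a positive fraction of their signals exactly in common, their information sets overlap without being nested, and beliefs are not Gaussian if errors can go unnoticed.

We keep the game of \cite{MBTS}, let each message arrive intact with probability $p\in(0,1)$, and let $n\to\infty$. For fixed noise variances our results are as follows.
\begin{itemize}
\item If all errors are detected, every equilibrium threshold for $\theta/n$ lies between $\min\{1-p,1/2\}$ and $\max\{p,1/2\}$. In particular, the limiting outcome is unique for $p\le1/2$.
\item If all errors are detected and $p>1/2$, every threshold in $[1-p,p]$ occurs, and so do non-monotone outcomes.
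\item If errors are missed with a fixed positive probability, however small, the limiting outcome is unique for every $p<1$.
\end{itemize}
Thus links that are $99\%$ reliable give a unique prediction when errors are silent. With a perfect error detector, the same links allow any threshold between $0.01$ and $0.99$.

Other related work treats sparse networks, where correlations between agents can be neglected \cite{dMM}, and signals about signals in the electronic mail game \cite{GK}. Common learning \cite{CEMS} and its network version \cite{RTZ} give conditions under which agents with many signals can coordinate when there are finitely many states. With our continuum of states, every agent learns $\theta/n$ in all regimes, and the equilibrium sets still differ.

Several ideas in the proofs come from earlier work. Lemma~\ref{lem:comp} is a version of the translation argument of \cite{FMP}, phrased through rank beliefs as in \cite{MSY}. Our task is to find statistics of an $n$-dimensional observation whose rank beliefs can be controlled. Self-enforcing sets of types are the evident events of \cite{MoSa}. Contraction of beliefs about empirical distributions appears, for finite signal spaces, in \cite{CEMS}, and our statistic for undetected errors is a linearized form of the iterated expectations of \cite{Samet}. The effect of tails on rank beliefs is central in \cite{MY}.

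Section~\ref{sec:setup} defines the model and Section~\ref{sec:main} states three theorems, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:ex} gives an example and Section~\ref{sec:concl} concludes. Three lemmas are proved in the Appendix.

\section{Problem Setup}\label{sec:setup}

Each agent $i\in[n]=\{1,\dots,n\}$ chooses the risky action $\alpha_i=1$ or the safe action $\alpha_i=0$, and receives
\[
\alpha_i\Big(\sum_{j=1}^n\alpha_j-\theta\Big).
\]
If $\theta$ were commonly known, both unanimous profiles would be equilibria for $1\le\theta\le n$. The natural scale for the fundamental is therefore $z=\theta/n$.

\begin{assumption}\label{as:info}
The prior of $\theta$ is uniform on $\R$. Agent $i$ observes $x_i=\theta+\xi_i$ with $\xi_i\sim\cN(0,\sigma^2)$. From each $k\ne i$ she receives a message $y_{ki}$ and an alarm bit $a_{ki}$. With probability $p\in(0,1)$ the link is \emph{clean}: $y_{ki}=x_k$ and $a_{ki}=0$. Otherwise $y_{ki}=x_k+\zeta_{ki}$ with $\zeta_{ki}\sim\cN(0,\tau^2)$, and $a_{ki}=1$ with probability $1-\varepsilon$. All noises, link states and detector misses are independent.
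\end{assumption}

Thus $\varepsilon\in[0,1]$ is the probability of missing an error. The model of \cite{MBTS} is the endpoint $p=0$. We write
\[
\kappa=\frac{\sigma^2}{\sigma^2+\tau^2}\in(0,1),\qquad \sigma=\sigma_0n^\gamma,\quad 0\le\gamma\le1,
\]
and keep $p,\varepsilon,\kappa,\gamma$ and $\sigma_0>0$ fixed as $n\to\infty$. Fixed variances correspond to $\gamma=0$. When $\varepsilon=0$ we also allow $\kappa=0$, which means that a corrupted message is lost.

\textit{Policies and Equilibrium:} The \emph{type} of agent $i$ is $y_i=(x_i,(a_{ki},y_{ki})_{k\ne i})$. At every type, the posterior density of $\theta$ is proportional to the likelihood. Let $m_i=E[\theta\mid y_i]$. A policy $s_i$ is a measurable map from types to probabilities of the risky action. The expected gain from that action is
\[
\Delta_i(y_i;s)=1+\sum_{j\ne i}E[s_j(y_j)\mid y_i]-m_i .
\]
As in \cite{MBTS}, a profile $s$ is an \emph{equilibrium} if, at every type, $s_i=1$ when $\Delta_i>0$ and $s_i=0$ when $\Delta_i<0$. We impose no symmetry or monotonicity.

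\textit{Outcomes:} Let $P_\theta$ and $E_\theta$ refer to a fixed value of the fundamental. Given an equilibrium for each large $n$, the \emph{participation rate} is
\[
\pi_n(z)=\frac1n\sum_{i}E_{nz}[s_i(y_i)].
\]

\begin{definition}
A sequence of equilibria has \emph{threshold} $z^*$ if $\pi_n(z)\to1$ for all $z<z^*$ and $\pi_n(z)\to0$ for all $z>z^*$.
\end{definition}

\textit{Symmetries:} Apply $v\mapsto n+1-v$ to $\theta$ and to all observations, and exchange the two actions. This \emph{reflection} changes the sign of $\Delta_i$, so it maps equilibria to equilibria.

The information structure is also invariant under a common shift of $\theta$ and all observations. Under the flat prior, the law of the noises and link states given $y_i$ is their ordinary conditional law given $i$'s alarms and the differences $y_{ki}-x_i$. Hence, for every bounded shift-invariant random variable $F$, the function $E[F\mid y_i]$ is shift-invariant and
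\begin{equation}\label{eq:tower}
E_\theta\big[E[F\mid y_i]\big]=E_\theta[F].
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Detected Errors}

The first theorem restricts all equilibria.

\begin{theorem}\label{th:upper}
Let $\varepsilon=0$. Put $\beta=\max\{p,1/2\}$ if $\gamma\le1/2$, and $\beta=1/2$ if $\gamma>1/2$. Every sequence of equilibria satisfies $\pi_n(z)\to1$ for $z<1-\beta$ and $\pi_n(z)\to0$ for $z>\beta$.
\end{theorem}

The second shows that this bound is sharp when $\gamma<1/2$.

\begin{theorem}\label{th:lower}
Let $\varepsilon=0$, $p>1/2$ and $\gamma<1/2$. Let $U\subset(-\infty,p)$ and $V\subset(1-p,\infty)$ be disjoint open sets. There is a sequence of pure equilibria with $\pi_n\to1$ on $U$ and $\pi_n\to0$ on $V$. In particular, the set of equilibrium thresholds is exactly $[1-p,p]$.
\end{theorem}

These equilibria use the observation $x_1$ of one agent as a public signal for those who receive it intact. Theorem~\ref{th:upper} says that no use of the other commonly held signals can widen the range. The exponent $1/2$ matches the familiar comparison between public precision and the square root of private precision \cite{MS,Hellwig}.

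\subsection{Undetected Errors}

\begin{theorem}\label{th:silent}
Let $\varepsilon>0$. For every $p\in(0,1)$ and $\gamma\in[0,1]$, every sequence of equilibria has threshold $1/2$.
\end{theorem}

Together the theorems classify all cases with $\gamma\ne1/2$: \emph{the limiting threshold fails to be unique if and only if $\varepsilon=0$, $p>1/2$ and $\gamma<1/2$.}

\noindent{\bf Remark.} The intuition for the role of detection is as follows. For $x_1$ to anchor an equilibrium, an agent must trust her copy of it even when it is far from everything else she has heard. With perfect detection she does. When $\varepsilon>0$, she explains an outlying message as a missed error, and no longer expects others to have received it.

\section{Proofs}\label{sec:proofs}

Throughout, $L=\log n$ and $n$ is large. Asymptotic statements conditional on a type are uniform: they hold along every sequence of agents and types satisfying the stated conditions. We abbreviate ``with probability tending to one'' to w.h.p.

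Theorems~\ref{th:upper} and~\ref{th:silent} both rest on the following comparison.

\begin{lemma}\label{lem:comp}
Let $\beta\ge1/2$. Suppose there are measurable sets of types $G_i$ and real statistics $\Psi_i=\Psi_i(y_i)$ such that:
\begin{enumerate}
\item[(i)] $\Psi_i\le m_i+o(n)$ on $G_i$;
\item[(ii)] under $P_\theta$, uniformly in $\theta$ and $i$, $y_i\in G_i$ w.h.p.\ and $\Psi_i-\theta=o_P(n)$;
\item[(iii)] for $y_i\in G_i$ with $\Psi_i\ge0$ and $m_i\le n$,
\[
\frac1{n-1}\sum_{j\ne i}P\big(y_j\notin G_j\text{ or }\Psi_j\le\Psi_i+1/n\mid y_i\big)\le\beta+o(1).
\]
\end{enumerate}
Then every sequence of equilibria satisfies $\pi_n(z)\to0$ for $z>\beta$ and $\pi_n(z)\to1$ for $z<1-\beta$.
\end{lemma}

\begin{IEEEproof}
Let $M$ be the supremum of $\Psi_i$ over all $i$ and all $y_i\in G_i$ with $s_i(y_i)>0$. These types have $m_i\le n$, so $M<\infty$ by (i). If $M>0$, choose one of them with $\Psi_i>\max\{0,M-1/n\}$. Every type in $G_j$ with $s_j>0$ has $\Psi_j\le\Psi_i+1/n$. Hence $\Delta_i\ge0$ and (iii) give $m_i\le\beta n+o(n)$.

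By (i) it follows that $M\le\beta n+o(n)$, which also holds if $M\le0$. By (ii), the probability of the risky action then tends to zero uniformly over $\theta\ge nz$, for each $z>\beta$. Reflection gives the other claim.
\end{IEEEproof}

We next describe beliefs when $\varepsilon=0$. Fix agents $i\ne j$ and put $y_{ii}=x_i$. Let $\kappa_k=1$ if $k=i$ or the link from $k$ to $i$ is clean, and $\kappa_k=\kappa$ otherwise. Then
\[
m_i=\frac{\sum_k\kappa_ky_{ki}}{\sum_k\kappa_k},\qquad
\theta\mid y_i\sim\cN\Big(m_i,\frac{\sigma^2}{\sum_k\kappa_k}\Big).
\]
For $c\in\R$ let $w_k(c)=\sqrt{\kappa_k}\,(y_{ki}-c)/\sigma$, which is zero for a lost message. Primes denote the same quantities for agent $j$. Put
\[
\rho_k=\sqrt{\kappa_k\kappa'_k},\qquad \bar\kappa=p+(1-p)\kappa<1 .
\]
Given $y_i$, the $\kappa'_k$ with $k\neq j$ are i.i.d.\ with mean $\bar\kappa$, and $\kappa_j'=1$. Call a type \emph{regular} if the number of $k$ with $\kappa_k=1$ lies between $pn/2$ and $(1+p)n/2$.

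\begin{lemma}\label{lem:gauss}
Let $\varepsilon=0$, and condition on a regular type $y_i$. There is a random vector $u$, centered Gaussian given $\kappa'$ and with $Eu_k^2\le2$, such that for all $c$,
\begin{equation}\label{eq:step}
w'_k(c)=\rho_kw_k(c)+\sqrt{\kappa'_k}\,(1-\kappa_k)\frac{m_i-c}{\sigma}+u_k .
\end{equation}
With probability $1-O(1/n)$,
\begin{equation}\label{eq:good}
y_j\text{ is regular, and }|u_k|\le(1-\rho_k)L\text{ for all }k.
\end{equation}
The sum $Y=\sum_k\sqrt{\kappa'_k}\,u_k$ satisfies $EY^2=O(n)$ and $Y=\varsigma N+o_P(\sqrt n)$. Here $N$ is standard normal and independent of $\kappa'$, and $\varsigma\asymp\sqrt n$ is nonrandom.
\end{lemma}

The proof is in the Appendix.

\subsection{Proof of Theorem \ref{th:upper}}

We subtract from the posterior mean a penalty for the spread of the messages. If no message stands out, an agent considers another agent's statistic equally likely to be above or below her own. If some messages stand out, the other statistic can be lower only when nearly all of their weight reached the other agent intact.

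Let $G_i$ be the set of regular types. Put $b=w(m_i)\in\R^n$ and
\[
\Psi_i=m_i-\frac\sigma2\big(\|b\|_\infty-L\big)_+-\sigma n^{-7/8}\|b\|_4 .
\]
Condition (i) of Lemma~\ref{lem:comp} is immediate. Under $P_\theta$, given the link states, each $b_k$ is centered Gaussian with variance at most one. So $\|b\|_\infty\le L$ w.h.p., and $\Psi_i-\theta=O_P(\sigma/\sqrt n)$. This gives (ii).

For (iii), condition on a regular $y_i$ and fix $j\neq i$. Let $b'=w'(m_j)$ and $Z=(m_j-m_i)/\sigma$. By \eqref{eq:step},
\[
b'_k=\rho_kb_k+u_k-\sqrt{\kappa'_k}\,Z .
\]
Since $\sum_k\sqrt{\kappa_k}\,b_k=\sum_k\sqrt{\kappa'_k}\,b'_k=0$, we have
\begin{equation}\label{eq:Z}
Z\sum_k\kappa'_k=X+Y,\qquad X=\sum_k(\kappa'_k-\bar\kappa)\sqrt{\kappa_k}\,b_k .
\end{equation}
The terms of $X$ are independent, and all but the $j$th are centered. With $S=\|b\|_2+\sqrt n$, it follows that $Z=O_P(S/n)$.

Write $\rho b=(\rho_kb_k)_k$. On the event \eqref{eq:good},
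\[
\|b'\|_\infty\le\max\{\|b\|_\infty,L\}+|Z|,\qquad
\|b'\|_4\le\|\rho b\|_4+n^{1/4}(L+|Z|).
\]
On this event, therefore, $\Psi_j\le\Psi_i+1/n$ implies
\begin{equation}\label{eq:key}
Z-\tfrac34|Z|+n^{-7/8}\big(\|b\|_4-\|\rho b\|_4\big)\le2n^{-5/8}L .
\end{equation}
It remains to bound the probability of \eqref{eq:key}.

\noindent\emph{Case 1: $\|b\|_\infty\le S/L$.} Since $\|\rho b\|_4\le\|b\|_4$, inequality \eqref{eq:key} gives $Z\le8n^{-5/8}L$. By \eqref{eq:Z}, this implies $X+Y\le8n^{3/8}L=o(S)$.

Every term of $X$ is bounded by $S/L=o(S)$. Also $\operatorname{Var}X+\varsigma^2\asymp S^2$, where we use that $b_k=0$ whenever $\kappa_k=0$. By Lindeberg's theorem and Lemma~\ref{lem:gauss},
\[
\frac{X+Y}{\sqrt{\operatorname{Var}X+\varsigma^2}}\Rightarrow\cN(0,1).
\]
So \eqref{eq:key} has probability at most $1/2+o(1)$.

\noindent\emph{Case 2: $\|b\|_\infty>S/L$.} Now $\|b\|_4>S/L\ge\sqrt n/L$, so both $|Z|$ and $n^{-5/8}L$ are $o_P(n^{-7/8}\|b\|_4)$. Thus \eqref{eq:key} forces $\|\rho b\|_4\ge(1-o_P(1))\|b\|_4$. Put
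\[
\chi_k=b_k^4/\|b\|_4^4,\qquad W=\sum_k\chi_k1_{\{\kappa'_k=1\}} .
\]
Then $\|\rho b\|_4^4/\|b\|_4^4\le W+\kappa^2(1-W)$. For each fixed $d\in(0,1)$, inequality \eqref{eq:key} therefore implies $W\ge1-d$, outside an event of probability $o(1)$.

Since $EW\le p+\chi_j$, Markov's inequality bounds the probability of \eqref{eq:key} by $(p+\chi_j)/(1-d)+o(1)$. As $\sum_j\chi_j=1$ and $d$ is arbitrary, the average over $j$ is at most $p+o(1)$.

This proves (iii) with $\beta=\max\{p,1/2\}$. If $\gamma>1/2$, the conditions $\Psi_i\ge0$ and $m_i\le n$ give
\[
\|b\|_\infty\le L+2n/\sigma\le\sqrt n/L .
\]
Then only Case 1 occurs, and (iii) holds with $\beta=1/2$. Lemma~\ref{lem:comp} completes the proof.

\subsection{Proof of Theorem \ref{th:lower}}

We construct one self-enforcing set of types for each action and extend the pair to an equilibrium.

Let $\delta=1/L$, $c=(p-\delta)n$ and $\hat w_k=\max\{w_k(c),-L\}$. Let $\cR_i$ consist of the regular types of agent $i$ such that
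\begin{enumerate}
\item[(a)] $\kappa_1=1$, so that she knows $x_1$, and $x_1/n\in U$ and $x_1\le c-\delta n$;
\item[(b)] $w_k(c)\le L$ for all $k$;
\item[(c)] $\sum_{k\ne1}\sqrt{\kappa_k}\,\hat w_k\le\delta n/\sigma$.
\end{enumerate}

Condition on $y_i\in\cR_i$. By (a) and (c), $\sum_k\sqrt{\kappa_k}\,w_k(c)\le0$, which says that $m_i\le c$. Hence \eqref{eq:step} gives
\[
w'_k(c)\le\rho_k\hat w_k+u_k .
\]
Since $|\hat w_k|\le L$, the right side lies in $[-L,L]$ on the event \eqref{eq:good}. On that event agent $j$ satisfies (b), and $\hat w'_k\le\rho_k\hat w_k+u_k$. Consequently,
\[
\sum_{k\ne1}\sqrt{\kappa'_k}\,\hat w'_k\le\sum_{k\ne1}\kappa'_k\sqrt{\kappa_k}\,\hat w_k+\sum_{k\ne1}\sqrt{\kappa'_k}\,u_k .
\]
The right side has mean at most $\bar\kappa\delta n/\sigma+L$ and variance $O(nL^2)$. By Chebyshev's inequality it exceeds $\delta n/\sigma$ with probability $O(L^4n^{2\gamma-1})=o(\delta)$. Agent $j$ satisfies (a) whenever $\kappa'_1=1$. Therefore
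\[
P(y_j\in\cR_j\mid y_i)\ge p-o(\delta).
\]
If $s_j=1$ on $\cR_j$ for all $j$, we conclude that on $\cR_i$,
\[
\Delta_i\ge1+(n-1)(p-o(\delta))-(p-\delta)n>0 .
\]

Define $\cS_i$ by requiring $x_1/n\in V$ and imposing all the other conditions on the reflected type. The argument above used no property of $U$. By reflection, if $s_j=0$ on $\cS_j$ for all $j$, then $\Delta_i<0$ on $\cS_i$. The sets $\cR_i$ and $\cS_i$ are disjoint because $U$ and $V$ are.

Now put $s_i^0=1_{\cR_i}$ and $s_i^{l+1}=1_{\{\Delta_i(\cdot\,;s^l)>0\}}$. We have $s^1\ge s^0$, and $\Delta_i$ is increasing in $s$, so the sequence increases. By induction every $s_i^l$ vanishes on $\cS_i$. By monotone convergence the limit satisfies $s_i=1_{\{\Delta_i(\cdot\,;s)>0\}}$, so it is a pure equilibrium. (Started from the zero profile, this iteration shows that equilibria exist for all parameter values.)

Finally we compute the outcome. Let $z\in U$, and choose $d>0$ with $[z-2d,z+2d]\subset U$. Let $F_j$ be the event that $y_j$ is regular, $|\xi_1|\le\sigma L$, and $|w'_k(\theta)|\le L$ for all $k$. It is shift-invariant, and $P_\theta(F_j)\to1$.

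Suppose that $F_j$ holds, $|\theta/n-z|\le d$ and $\kappa'_1=1$. Then all values observed by $j$ are within $O(\sigma L)=o(n)$ of $\theta$. They therefore lie below $c-\delta n$, and $y_j\in\cR_j$.

Under $P_{nz}$, agent $i$'s posterior probability of $|\theta/n-z|\le d$ tends to one in probability. By \eqref{eq:tower}, so does the average over $j$ of $P(F_j\mid y_i)$. Also $m_i=nz+o_P(n)$. Thus
\[
\Delta_i\ge(p-z-o_P(1))\,n,
\]
which is positive w.h.p. Hence $\pi_n(z)\to1$. The reflected argument gives $\pi_n\to0$ on $V$.

Taking $U=(-\infty,z^*)$ and $V=(z^*,\infty)$ yields any threshold $z^*\in[1-p,p]$. Theorem~\ref{th:upper} excludes all others.

\subsection{Proof of Theorem \ref{th:silent}}

Here we follow the empirical distribution of an agent's messages. We first find a set of typical types, each of which is nearly certain that another agent's type is in the set. We then find a statistic for which each of these types has rank belief close to $1/2$.

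Until the last paragraph we measure all observations in units of $\sigma$. A \emph{report} is a pair $\omega=(a,v)$ of an alarm bit and a message. Reports lie in $\Omega=\{0,1\}\times\R$, with metric $|a-a'|+|v-v'|$. If $\varepsilon=1$ we omit the component $a=1$. Shifts and the derivative $\partial$ act on $v$. For a signed measure of total mass zero, write
\[
\|\nu\|=\sup\{\nu(f):\Lip f\le1\}.
\]

Let $\mu_t$ be the law of a report when $\theta=t$, and let $g$ be the density of $\mu=\mu_0$. Given $\theta=0$ and the report, the probability that the link was clean is
\begin{equation}\label{eq:q}
q(1,v)=0,\qquad q(0,v)=\Big(1+\frac{\varepsilon(1-p)\sqrt\kappa}{p}\,e^{(1-\kappa)v^2/2}\Big)^{-1}.
\end{equation}
The hypothesis $\varepsilon>0$ enters here: $\max q<1$, and $q$ and all its derivatives have Gaussian decay. Define the score and the Fisher information by
\[
\psi=-\partial\log g=\kappa v+(1-\kappa)vq,\qquad I=\mu(\psi^2)=\mu(\partial\psi).
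\]
Both $\psi$ and $\partial\psi$ are Lipschitz on $\Omega$.

If $\omega$ and $\omega'$ are two agents' reports from the same sender, put
\[
K_tf(\omega)=E[f(\omega')\mid\omega,\ \theta=t],\qquad K=K_0 .
\]
Then $\mu_tK_t=\mu_t$. Let $\cL$ be the Banach space of Lipschitz functions with $\mu(f)=0$, normed by $\Lip$. On $\cL$ define the projections $\Gamma f=\psi\,\mu(\psi f)/I$ and $\Pi=\mathrm{Id}-\Gamma$.

\begin{lemma}\label{lem:op}
\begin{enumerate}
\item[(a)] $K$ and $\Pi K$ are bounded on $\cL$ and have spectral radius less than one.
\item[(b)] For $|t|\le1$, $\Lip(K_tf-Kf)\le C|t|\Lip f$ and $\|\mu_t-\mu-t\psi\mu\|\le Ct^2$.
\item[(c)] The function $h=\sum_{l\ge0}K^l\psi\in\cL$ solves $h-Kh=\psi$. Its derivative $\partial h$ is Lipschitz, and $J:=\mu(\psi h)=\mu(\partial h)>0$.
\end{enumerate}
\end{lemma}

Up to the order of the reports, a type $y$ consists of an own observation $x$ and the empirical distribution $\lambda$ of $n-1$ reports. Let $Q(y,\cdot)$ be the law of the type of a uniformly chosen other agent, conditional on $y$. This Markov kernel commutes with shifts. Primes now refer to a type drawn from $Q(y,\cdot)$. Put
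\[
r=n^{-1/3},\qquad \nu=\lambda-\mu,\qquad
D_t(y)=\max\Big\{\frac{\|\lambda-\mu_t\|}{r},\ \frac{|x-t|}{n^{1/4}}\Big\}.
\]
Note that $r^2\ll n^{-1/2}\ll r$.

\begin{lemma}\label{lem:one}
Fix $C_0$, and condition on a type $y$ with $D_0(y)\le C_0$. Then:
\begin{enumerate}
\item[(a)] $E[\theta\mid y]=O(r)$ and $\sqrt{nI}\,(\theta-\nu(\psi)/I)\Rightarrow\cN(0,1)$;
\item[(b)] $x'=O_P(1)$ and $\|\nu'-\nu\circ(\Gamma+\Pi K)\|=o_P(r)$;
\item[(c)] $\sqrt n\,(\nu'(h)-\nu(h))$ converges in law to a centered Gaussian with positive variance.
\end{enumerate}
\end{lemma}

In (b), measures of mass zero are viewed as functionals on $\cL$. Both lemmas are proved in the Appendix. They yield the required set of types.

\begin{lemma}\label{lem:evident}
There is a shift-invariant set $G$ of types such that $\inf_tD_t<1$ on $G$, $P_\theta(y_i\in G)\to1$, and $\inf_{y\in G}Q(y,G)\to1$.
\end{lemma}

\begin{IEEEproof}
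Let $B=\{y:\inf_tD_t(y)\ge1\}$. Under $P_\theta$ the reports are i.i.d.\ with Gaussian tails, so $\|\lambda-\mu_\theta\|=O_P(n^{-1/2})$ by \eqref{eq:W1} below. Hence $D_\theta(y_i)<1$ w.h.p., and $P_\theta(y_i\in B)\to0$.

By Lemma~\ref{lem:op}(a), fix an integer $R\ge1$ with $\|(\Pi K)^R\|\le1/4$. Take $y\notin B$, and shift it so that $D_0(y)<1$. Lemma~\ref{lem:one}(b) shows that $D_0$ remains bounded by a constant w.h.p.\ after one step of $Q$, so that lemma can be applied $R$ times. Since $\Gamma^2=\Gamma$ and $\Gamma\Pi=0$,
\[
(\Gamma+\Pi K)^R=\sum_{l<R}(\Pi K)^l\Gamma+(\Pi K)^R .
\]
The empirical distribution after $R$ steps is therefore
\[
\mu+t\psi\mu+\nu\circ(\Pi K)^R+o_P(r),\qquad t=\frac1I\sum_{l<R}\nu\big((\Pi K)^l\psi\big)=O(r).
\]
By Lemma~\ref{lem:op}(b), it is within $r/4+o_P(r)$ of $\mu_t$. The own observation is $O_P(1)$, so the resulting type lies outside $B$ w.h.p. We can thus choose positive numbers $\eta=\eta_n\to0$ such that
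\[
P_\theta(y_i\in B)\le\eta^R,\qquad Q^R1_B(y)\le\eta^R\quad\text{for all }y\notin B .
\]
Define
\[
H=\sum_{l=0}^{R-1}\eta^{-l}Q^l1_B,\qquad G=\{H<1\}.
\]
The term $l=0$ shows that $G$ is disjoint from $B$. By \eqref{eq:tower} and the symmetry of the agents, $E_\theta[Q^l1_B(y_i)]=P_\theta(y_i\in B)$. Hence $P_\theta(y_i\notin G)\le E_\theta H\le R\eta$. For $y\in G$,
\[
Q(y,G^c)\le QH(y)\le\eta H(y)+\eta^{1-R}Q^R1_B(y)\le2\eta,
\]
as required.
\end{IEEEproof}

Let $\bar v=\lambda(v)$ be the average message, and define
\[
\Psi(y)=\bar v+\frac1J\int h(a,v-\bar v)\,d\lambda(a,v).
\]
Shifting $y$ by $t$ adds $t$ to $\Psi$. If $D_0(y)\le C_0$, then $\bar v=O(r)$ and $\lambda(\partial h)=J+O(r)$. Taylor's formula then gives
\begin{equation}\label{eq:Psi}
\Psi(y)=\nu(h)/J+O(r^2).
\end{equation}

Let $y\in G$, shifted so that $D_0(y)<1$. By Lemma~\ref{lem:one}(b), \eqref{eq:Psi} applies to $y'$ w.h.p. By Lemma~\ref{lem:one}(c), $\sqrt n\,(\Psi(y')-\Psi(y))$ has a centered nondegenerate Gaussian limit. Hence
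\[
P\big(\Psi(y')\le\Psi(y)+1/(\sigma n)\mid y\big)=1/2+o(1).
\]

Return to the original units, and take $G_i=G$ and $\Psi_i=\Psi(y_i)$. The last display and Lemma~\ref{lem:evident} give condition (iii) of Lemma~\ref{lem:comp} with $\beta=1/2$. By \eqref{eq:Psi} and Lemma~\ref{lem:one}(a), $\Psi_i-m_i=O(\sigma r)$ on $G$. By \eqref{eq:Psi} centered at $\theta$, $\Psi_i-\theta=O_P(\sigma r)$ under $P_\theta$. Since $\sigma r=o(n)$, conditions (i) and (ii) hold as well, and the theorem follows.

\section{A Numerical Example}\label{sec:ex}

Let $\sigma=\tau=1$ and $p=0.9$. With perfect detection the limiting thresholds fill $[0.1,0.9]$. With miss probability $\varepsilon=10^{-6}$ the only limiting threshold is $0.5$.

The two detectors produce nearly the same beliefs about an ordinary message. They differ in the tails. By \eqref{eq:q}, with the imperfect detector, a message without an alarm is more likely corrupted than clean once its distance from $\theta$ exceeds
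\[
2\sqrt{\log(9\sqrt2\cdot10^6)}\approx8.1 .
\]

Perfect detection can help or hurt. Unanimous risky play pays each agent $(1-z)n$. At $z=0.7$, perfect detection admits equilibria with average payoff $(0.3+o(1))n$, while imperfect detection gives $o(n)$. At $z=0.3$, imperfect detection guarantees $(0.7+o(1))n$, while perfect detection admits equilibria that give $o(n)$.

\section{Conclusion}\label{sec:concl}

We determined the limiting equilibrium thresholds of a large Gaussian global game whose links are perfect with probability $p$. For fixed noise variances, multiplicity requires both that a majority of messages arrive intact and that receivers can be certain which ones did. The thresholds then fill $[1-p,p]$. Otherwise the threshold is $1/2$.

These are statements about outcomes as $n\to\infty$, and they do not assert uniqueness of equilibrium at finite $n$. In the boundary case $\gamma=1/2$, $\varepsilon=0$, $p>1/2$, we have only the outer bound of Theorem~\ref{th:upper}. It also remains open how fast $\varepsilon$ must tend to zero with $n$ for multiplicity to return.

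\appendix

\textit{Proof of Lemma \ref{lem:gauss}.} Given $\theta$ and $y_i$, the $x_k$ are independent Gaussians with means $\theta+\kappa_k(y_{ki}-\theta)$ and variances $\sigma^2(1-\kappa_k)$. When $\kappa'_k>0$, the link to $j$ adds variance $\sigma^2(1/\kappa'_k-1)$. This gives \eqref{eq:step} with
\[
u_k=e_k+\sqrt{\kappa'_k}\,(1-\kappa_k)T,\qquad T=(\theta-m_i)/\sigma .
\]
Given $\kappa'$, the variables $T,e_1,\dots,e_n$ are independent centered Gaussians, with
\[
\operatorname{Var}T=\frac1{\sum_k\kappa_k},\qquad \operatorname{Var}e_k=(1-\rho_k^2)1_{\{\kappa'_k>0\}} .
\]
If $\rho_k=1$ then $u_k=0$, and otherwise $1-\rho_k\ge1-\sqrt\kappa$. Gaussian and binomial tail bounds now give \eqref{eq:good}.

Given $\kappa'$, the variable $Y$ is centered Gaussian with variance
\[
\sum_k\kappa'_k(1-\kappa_k\kappa'_k)+\frac{\big(\sum_k\kappa'_k(1-\kappa_k)\big)^2}{\sum_k\kappa_k}.
\]
This is $O(n)$ by regularity of $y_i$. By the law of large numbers it equals $\varsigma^2+o_P(n)$ for a nonrandom $\varsigma^2$. At least $(1-p)n/2$ indices have $\kappa_k=\kappa$, and each contributes at least $p(1-\kappa)$ to the mean of the first sum. Hence $\varsigma^2\asymp n$. \hfill$\blacksquare$

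\medskip
\textit{Proof of Lemma \ref{lem:op}.} Let $\bar f(x)$ be the expectation of $f$ at a report whose sender observed $x$. With $N$ standard normal, put
\[
\tilde f_t(v)=E\bar f\big(\kappa v+(1-\kappa)t+\sqrt{1-\kappa}\,N\big),\qquad \tilde f=\tilde f_0 .
\]
Conditioning on whether the link was clean gives
\begin{equation}\label{eq:K}
K_tf(a,v)=q(a,v-t)\bar f(v)+(1-q(a,v-t))\tilde f_t(v).
\end{equation}

(a) Almost everywhere,
\[
\partial Kf=\big[q\,\partial\bar f+(1-q)\,\partial\tilde f\big]+(\partial q)(\bar f-\tilde f).
\]
Let $Af$ be the integral of the bracket from $0$ to $v$, minus its $\mu$-mean. We have $\|\partial\bar f\|_\infty\le\|\partial f\|_\infty$ and $\|\partial\tilde f\|_\infty\le\kappa\|\partial f\|_\infty$. Therefore
\[
\|\partial Af\|_\infty\le\big(\kappa+(1-\kappa)\max q\big)\|\partial f\|_\infty .
\]
Since $q$ is integrable, we also have $\Lip(Af)\le C\|\partial f\|_\infty$. Thus $A$ has spectral radius less than one.

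Up to a constant, $(K-A)f(a,v)$ equals $Kf(a,0)+\int_0^v(\partial q)(\bar f-\tilde f)$. A bounded sequence in $\cL$ has uniformly linear growth, and by Arzel\`a--Ascoli it has a locally uniformly convergent subsequence. Along this subsequence $Kf(a,0)$ converges, and $(\partial q)(\bar f-\tilde f)$ converges in both $L^1$ and $L^\infty$, by the decay of $\partial q$. So $K-A$ is compact. As $\Gamma$ has rank one, $\Pi K-A$ is compact too.

By the Fredholm alternative, a spectral value of $K$ or $\Pi K$ of modulus at least one must be an eigenvalue. Its (complex) eigenfunction $f$ is continuous, nonconstant and in $L^2(\mu)$. Each measure $K(\omega,\cdot)$ has full support, so Jensen's inequality is strict:
\begin{equation}\label{eq:strict}
\|Kf\|_{L^2(\mu)}<\|f\|_{L^2(\mu)}.
\end{equation}
Since $\Pi$ is an orthogonal projection in $L^2(\mu)$, no such eigenvalue exists.

(b) By \eqref{eq:K},
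\[
\frac{d}{dt}K_tf=-(\partial q)(a,v-t)\,(\bar f-\tilde f_t)+(1-q(a,v-t))\frac{1-\kappa}{\kappa}\,\partial\tilde f_t .
\]
For $|t|\le1$ we have $|\bar f-\tilde f_t|\le C(1+|v|)\Lip f$, and Gaussian smoothing gives $|\partial^2\tilde f_t|\le C\Lip f$. So the displayed function and its $v$-derivative are bounded by $C\Lip f$. Integrating in $t$ proves the first estimate. The second follows from Taylor's formula for $g$, since $(1+|v|)\,\partial^2g$ is integrable.

(c) The series converges by (a). Write $\bar h=p\,h(0,\cdot)+(1-p)h^\circ$, where $h^\circ$ is the expectation over a corrupted link. Both $h^\circ$ and $\tilde h$ are Gaussian smoothings of Lipschitz functions, so their first two derivatives are bounded. The equation $h=\psi+Kh$ reads
\[
h=\psi+\tilde h\quad(a=1),\qquad
(1-pq)h=\psi+(1-p)qh^\circ+(1-q)\tilde h\quad(a=0).
\]
Hence $\partial h$ and $\partial^2h$ are bounded. Integration by parts gives $\mu(\partial h)=\mu(\psi h)$. Finally, $\mu(\psi h)=\mu(h^2)-\mu(hKh)>0$ by \eqref{eq:strict}. \hfill$\blacksquare$

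\medskip
\textit{Proof of Lemma \ref{lem:one}.}

(a) The log posterior density $\ell$ satisfies
\[
\ell'(t)=(n-1)\lambda\big(\psi(\cdot-t)\big)+x-t .
\]
Replacing $\lambda$ by $\mu$ changes this by $O(nr)$, uniformly in $t$. Integrating gives
\[
\ell(t)-\ell(0)\le-(n-1)\,\mathrm{KL}(\mu\,\|\,\mu_t)+O(nr|t|).
\]
Under $\mu_t$ the message is sub-Gaussian with mean $t$ and variance proxy $1/\kappa$. The variational formula for relative entropy therefore gives $\mathrm{KL}(\mu\,\|\,\mu_t)\ge\kappa t^2/2$. So for a large constant $C_1$,
\[
\ell(t)-\ell(0)\le-\kappa nt^2/4\qquad\text{when }|t|\ge C_1r .
\]
For $|t|\le C_1r$ we have $\ell''(t)=-nI(1+O(r))$, because $\partial\psi$ is Lipschitz. Also $\ell'(0)=(n-1)\nu(\psi)+O(n^{1/4})$. The mode is thus $\hat t=\nu(\psi)/I+O(r^2)$, and we may take $C_1$ so large that $|\hat t|\le C_1r/2$. On $|t|\le C_1r$,
\[
\ell(t)-\ell(\hat t)=-\tfrac12nI(t-\hat t)^2(1+O(r)).
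\]
Outside this interval, the posterior mass and first absolute moment are exponentially small in $nr^2=n^{1/3}$. This proves (a).

(b) Condition further on $\theta$, with $|\theta|\le C_1r$. Let $i$ be the agent of type $y$, and let $\omega_k=(a_k,v_k)$, $k\ne i$, be her reports. For each $k\ne i$ let $\omega'_k=(a'_k,v'_k)$ be a second report of $x_k$. These are independent with laws $K_\theta(\omega_k,\cdot)$. Let $\lambda^*$ be their empirical distribution.

The fourth moments of $x_k-\kappa v_k$ and $v'_k-\kappa v_k$ are bounded uniformly in $\omega_k$. Indeed, if the link to $i$ was corrupted, then $x_k-\kappa v_k\sim\cN((1-\kappa)\theta,1-\kappa)$. If it was clean, then $x_k-\kappa v_k=(1-\kappa)v_k$, and this case has probability $q(a_k,v_k-\theta)$, which has Gaussian decay in $v_k$.

Since $\lambda(|v|)=O(1)$ and $j$ is uniform, $v_j$, $v'_j$ and $x'=x_j$ are $O_P(1)$. The reports of agent $j$ are obtained from $(\omega'_k)_{k\neq i}$ by deleting $\omega'_j$ and adding a report of $x=O(n^{1/4})$. Therefore
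\begin{equation}\label{eq:swap}
\|\lambda'-\lambda^*\|=O_P(n^{-3/4}).
\end{equation}

Next we show that $\|\lambda^*-\lambda K_\theta\|=o_P(r)$. Since $\lambda((|v|-L)_+)=O(r)$, only $O(nr/L)$ reports have $|v_k|>2L$. By the moment bound, each contributes $O(1/n)$ to the expected norm, for a total of $O(r/L)$.

For the remaining reports we use the following bound, valid for any signed measure $\varphi$ of mass zero:
\begin{equation}\label{eq:W1}
\|\varphi\|\le\sum_a\Big(|\varphi(\{a\}\times\R)|+\int_0^\infty\big(|\varphi(\{a\}\times(u,\infty))|+|\varphi(\{a\}\times(-\infty,-u))|\big)\,du\Big).
\end{equation}
It follows by writing $f(a,v)=f(a,0)+\int_0^v\partial f$. Apply it to the part of $\lambda^*-\lambda K_\theta$ coming from the reports with $|v_k|\le2L$. By independence, the first term has expectation $O(n^{-1/2})$. The integrand has expectation at most $Cn^{-1/2}\max_kP(|v'_k|>u)^{1/2}$, the maximum being over these reports. By the fourth moment bound, the integral has expectation $O(L/\sqrt n)=o(r)$, as claimed.

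Finally, $\mu_\theta K_\theta=\mu_\theta$ and Lemma~\ref{lem:op}(b) give, in norm,
\begin{equation}\label{eq:lin}
\lambda K_\theta-\mu=(\mu_\theta-\mu)+(\lambda-\mu_\theta)K_\theta=\theta\psi\mu+(\nu-\theta\psi\mu)K+O(r^2).
\end{equation}
By (a), $\theta=\nu(\psi)/I+O_P(n^{-1/2})$. So the right side equals $\nu\circ(\Gamma+\Pi K)+o_P(r)$, which proves (b).

(c) Evaluate \eqref{eq:lin} at $h$, and use $h-Kh=\psi$ and \eqref{eq:swap}:
\[
\nu'(h)-\nu(h)=\big(I\theta-\nu(\psi)\big)+(\lambda^*-\lambda K_\theta)(h)+o_P(n^{-1/2}).
\]
By (a), $\sqrt n$ times the first term converges in law to $\cN(0,I)$.

Given $\theta$, the second term is an average of $n-1$ independent centered variables with uniformly bounded fourth moments. Their average variance is $\lambda(\mathcal V_\theta)$, where $\mathcal V_t=K_t(h^2)-(K_th)^2$. This function is bounded and jointly continuous in $(t,\omega)$ for $|t|\le1$. Since $\lambda\to\mu$ weakly, $\lambda(\mathcal V_\theta)\to\mu(\mathcal V_0)$ uniformly over $|\theta|\le C_1r$.

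By Lyapunov's theorem, the conditional law of $\sqrt n$ times the second term converges to $\cN(0,\mu(\mathcal V_0))$, uniformly over these $\theta$. The two terms are thus asymptotically independent, and the limit in (c) is $\cN(0,I+\mu(\mathcal V_0))$. \hfill$\blacksquare$

\end{document}
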